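# Convergence analysis of the modified Newton-HSS method in the maximum norm, and a separation from Newton-GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-HSS method is designed for large sparse nonlinear systems with positive definite Jacobian matrices, but its convergence theory does not use sparsity. With $n$ unknowns, that theory guarantees convergence from componentwise errors of order $n^{-1/2}$ only. In this paper we ask whether this restriction is real, for Jacobians that are uniformly positive definite, bounded and Lipschitz continuous. The answer depends on the inner solver. For HSS, we bound the maximum-norm convergence radius from both sides in terms of the growth of the sparsity graph. For banded and grid systems with fixed bounds, the radius is bounded below independently of $n$, for every shift and all numbers of inner steps. For GMRES with a constant forcing term, we construct decoupled systems, with bounds depending on $\varepsilon$ but not on $n$, on which the iteration diverges from errors of size $n^{-1/2+\varepsilon}$. With backtracking by a fixed factor, a forcing term at most $1/2$ and a small sufficient-decrease parameter, Newton-GMRES can need $n^{1/4-\varepsilon}$ outer steps where the modified Newton-HSS method needs $O(\ln n)$.

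**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton-HSS method · Newton-GMRES method · Large sparse systems · Maximum norm · Convergence radius

## 1 Introduction

We study the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb D\subset\mathbb R^n\to\mathbb R^n$ has a large, sparse and positive definite Jacobian matrix. Let $H(x)$ and $S(x)$ be the Hermitian and skew-Hermitian parts of $F'(x)$.

Inexact Newton methods [1] for (1) treat the Newton equation by an inner iteration, most often GMRES [2]. Bai and Guo [3] used instead the HSS iteration of Bai, Golub and Ng [4], and their method outperformed Newton-GMRES in experiments. Wu and Chen [5] then proposed using each Jacobian twice.

**Algorithm 1.1** MN-HSS (modified Newton-HSS method)

1. Choose $x_0$, a shift $\alpha>0$ and positive integers $l_k,m_k$.
2. For $k=0,1,\dots$ do:
   - 2.1. Obtain $d_k$ by $l_k$ HSS steps for $F'(x_k)d=-F(x_k)$, starting from zero. Set $y_k=x_k+d_k$.
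   - 2.2. Obtain $h_k$ by $m_k$ HSS steps for $F'(x_k)h=-F(y_k)$, starting from zero. Set $x_{k+1}=y_k+h_k$.

Local, semilocal and global theorems for these methods appear in [3, 5, 6]. Later work covers more substeps and weaker continuity conditions, see [7–9]. These analyses rest on Euclidean estimates for HSS. A Euclidean ball of fixed radius, however, contains only a cube of side proportional to $n^{-1/2}$.

This limitation is visible in the BROYDN3D experiment of [5]. There MN-HSS takes three outer steps for every tested size from $n=100$ to $n=2000$, although the quantity in the semilocal criterion grows like $\sqrt n$. So we ask: *must each component of the initial guess become more accurate as the system grows?*

For systems satisfying Assumption 2.1 below, we obtain the following answers.

- The maximum-norm convergence radius of MN-HSS is governed by a weighted count $Z_G(a)$ of nearby unknowns in the sparsity graph $G$. Let $\kappa>1$ be the ratio of the upper and lower Jacobian bounds. For the standard shift, the worst-case radius lies between $c/Z_G(1/(50\kappa))$ and $C/Z_G(2/\kappa)$ on every connected graph. For bands and grids, $Z_G(a)$ is bounded independently of $n$.
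- For Newton-GMRES with a constant forcing term, the exponent in $n^{-1/2}$ cannot be improved uniformly in the Jacobian bounds. This holds even for decoupled equations, and even when GMRES is preconditioned by HSS with the standard shift.
- Backtracking does not close the gap. For the parameters in Theorem 5.1, Newton-GMRES can need $n^{1/4-\varepsilon}$ outer steps from initial guesses whose errors tend to zero, while MN-HSS needs $O(\ln n)$.

The closest earlier positive result is due to Sun [10]. For monotone maps whose Jacobians lie in suitable inverse-closed algebras, he proved $\ell^p$ convergence of the Van Cittert iteration with a small relaxation factor, and local convergence of a Newton-type iteration. We treat truncated HSS solves with arbitrary shifts on arbitrary graphs, and we also prove converse bounds. The mesh independence principle [11] concerns a different situation, in which the systems discretize one operator equation.

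Several of our tools are classical. Exponential weights go back to Combes and Thomas [12], and the link between subexponential growth and $L^p$ spectra is due to Sturm [13]. Akaike [14] showed that steepest descent keeps exciting extreme eigencomponents. Prescribing iterates first and interpolating a function afterwards is familiar from [15].

Section 2 contains the assumptions and the weighted estimates. Section 3 gives the convergence theorems for MN-HSS and their converse. Sections 4 and 5 treat Newton-GMRES without and with backtracking. Section 6 returns to BROYDN3D, and Section 7 concludes.

## 2 The modified Newton-HSS method for sparse systems

Put

$$P(x)=\alpha I+S(x),\qquad B(x)=\frac1{2\alpha}(\alpha I+H(x))P(x).$$

The HSS iteration matrix [4] is

$$T(x)=I-B(x)^{-1}F'(x)=P(x)^{-1}(\alpha I-H(x))(\alpha I+H(x))^{-1}(\alpha I-S(x)).$$

Write $z_{2k}=x_k$, $z_{2k+1}=y_k$, $\nu_{2k}=l_k$ and $\nu_{2k+1}=m_k$. Algorithm 1.1 becomes

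$$z_{j+1}=z_j-\big(I-T(x_k)^{\nu_j}\big)F'(x_k)^{-1}F(z_j),\qquad k=\lfloor j/2\rfloor. \tag{2}$$

Let $G$ be a connected graph on $\{1,\dots,n\}$. A matrix is *$G$-sparse* if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)>1$. For $a>0$ define

$$Z_G(a)=\max_i\Big(\sum_j e^{-2a\operatorname{dist}(i,j)}\Big)^{1/2}.$$

This number lies between $1$ and $\sqrt n$. Let $\mathbb N(x,R)$ denote the open cube $\{y:\|y-x\|_\infty<R\}$.

**Assumption 2.1** *The domain $\mathbb D$ is an open cube or $\mathbb R^n$, and $F$ is continuously differentiable. For positive constants $\mu,\beta,L$ and all $x,y\in\mathbb D$:*

(A1) *(SPARSITY) $F'(x)$ is $G$-sparse.*

(A2) *(BOUNDS) $\mu I\preceq H(x)\preceq\beta I$ and $\|S(x)\|_2\le\beta$.*

(A3) *(LIPSCHITZ CONTINUITY) $\|F'(x)-F'(y)\|_2\le L\|x-y\|_\infty$.*

If $G$ has maximum degree $\Delta$, then (A3) follows from the Euclidean Lipschitz conditions of [5, Assumption 4.1], with $L=(\Delta+1)(L_h+L_s)$. Indeed, each row of $F'$ depends on at most $\Delta+1$ variables. Also, the spectral norm of a $G$-sparse matrix is at most $\sqrt{\Delta+1}$ times its largest Euclidean row norm.

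Set

$$\sigma=\max_{\mu\le\lambda\le\beta}\frac{|\alpha-\lambda|}{\alpha+\lambda},\qquad q=\frac{1+\sigma}2,\qquad \bar q=\frac{1+q}2.$$

Fix $a>0$ such that

$$\sinh a\le\frac{\alpha(1-\sigma)}{48\beta}, \tag{3}$$

and write $Z=Z_G(a)$. In Sections 2 and 3, the constants $c,C,C_1$ are positive and depend only on $\alpha,\mu,\beta$.

With $W_i=\operatorname{diag}(e^{a\operatorname{dist}(i,j)})_{j=1}^n$, define the submultiplicative norm

$$|||X|||=\max_i\|W_i^{-1}XW_i\|_2.$$

**Lemma 2.1** *Every matrix satisfies $\|X\|_\infty\le Z\,|||X|||$. If $X$ is $G$-sparse, then*

$$\|W_i^{-1}XW_i-X\|_2\le2\sinh(a)\,\|X\|_2.$$

*Proof* Row $i$ of $W_i^{-1}XW_i$ has the entries $X_{ij}e^{a\operatorname{dist}(i,j)}$. The Cauchy–Schwarz inequality gives the first assertion.

For the second, write $X=X_{-1}+X_0+X_1$, where $X_s$ retains the entries $(j,k)$ with $\operatorname{dist}(i,k)-\operatorname{dist}(i,j)=s$. Let $U_\phi=\operatorname{diag}(e^{\mathrm i\phi\operatorname{dist}(i,j)})_j$. Each $X_s$ is a Fourier coefficient of $U_\phi^{-1}XU_\phi$, so $\|X_s\|_2\le\|X\|_2$. Finally,

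$$W_i^{-1}XW_i-X=(e^a-1)X_1+(e^{-a}-1)X_{-1}.\qquad\square$$

**Lemma 2.2** *Under Assumption 2.1, for $x,y\in\mathbb D$ and integers $\nu\ge0$,*

$$|||P(x)|||\;|||P(x)^{-1}|||\le C,\qquad |||P(x)T(x)P(x)^{-1}|||\le q,\qquad |||T(x)^\nu|||\le Cq^\nu,$$

$$|||F'(x)^{-1}|||\le C,\qquad |||T(x)^\nu-T(y)^\nu|||\le CL\|x-y\|_\infty.$$

*Proof* Let $X$ be $H(x)$ or $S(x)$, so that $\|(\alpha I+X)^{-1}\|_2\le1/\alpha$. By Lemma 2.1 and (3), conjugation by $W_i$ changes $X$ by at most $\alpha(q-\sigma)/12$ in norm. Hence

$$|||(\alpha I+X)^{-1}|||\le2/\alpha,\qquad |||\alpha I\pm X|||\le2\alpha+\beta.$$

By the resolvent identity, the same conjugation changes the Cayley transform $2\alpha(\alpha I+X)^{-1}-I$ by at most $\xi=(q-\sigma)/3$. The Cayley transforms of $H$ and $S$ have spectral norms at most $\sigma$ and $1$, and their product is $PTP^{-1}$. Therefore

$$|||PTP^{-1}|||\le(\sigma+\xi)(1+\xi)\le q.$$

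This gives the bound on $T^\nu$, and then the bound on $F'^{-1}=\sum_{\nu\ge0}T^\nu B^{-1}$.

By Lemma 2.1, (A3) and the resolvent identity, each factor of $T$ is bounded and $CL$-Lipschitz from $\|\cdot\|_\infty$ to $|||\cdot|||$. The last assertion now follows from

$$T(x)^\nu-T(y)^\nu=\sum_{i=0}^{\nu-1}T(x)^i\big(T(x)-T(y)\big)T(y)^{\nu-1-i},$$

because $\nu q^{\nu-1}$ is bounded. □

## 3 Local and semilocal convergence theorems in the maximum norm

The inner step numbers in this section are arbitrary. In particular, they may be determined by the usual Euclidean forcing test.

**Theorem 3.1** *Let Assumption 2.1 hold on $\mathbb N(x_*,R)$, where $F(x_*)=0$, and let $\alpha>0$. If*

$$\|x_0-x_*\|_\infty\le\frac{c\min\{R,1/L\}}{Z},$$

*then MN-HSS is well defined for all positive integers $l_k,m_k$, and*

$$\|z_j-x_*\|_\infty\le CZ\,\bar q^{\,j}\,\|x_0-x_*\|_\infty,\qquad j\ge0. \tag{4}$$

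*Proof* Suppose that $z_0,\dots,z_j\in\mathbb N(x_*,\rho)$ with $\rho\le R$, and put

$$A_j=\int_0^1F'(x_*+s(z_j-x_*))\,ds.$$

By (2), $z_{j+1}-x_*=E_j(z_j-x_*)$, where

$$E_j=T(x_k)^{\nu_j}+\big(I-T(x_k)^{\nu_j}\big)F'(x_k)^{-1}\big(F'(x_k)-A_j\big).$$

The matrix $F'(x_k)-A_j$ is $G$-sparse and has spectral norm at most $2L\rho$. Lemmas 2.1 and 2.2 give $|||E_j-T(x_*)^{\nu_j}|||\le CL\rho$, and thus

$$|||P(x_*)E_jP(x_*)^{-1}|||\le q+C_1L\rho.$$

Choose $\rho=\min\{R,(\bar q-q)/(C_1L)\}$, so that the right side is at most $\bar q$. The same estimate applies to $E_0,\dots,E_{j-1}$. Hence $|||E_j\cdots E_0|||\le C\bar q^{\,j+1}$.

Applying Lemma 2.1 once, to the whole product, proves (4) for $j+1$. If $c$ is small enough, (4) implies $z_{j+1}\in\mathbb N(x_*,\rho)$. The theorem follows by induction. □

**Theorem 3.2** *Let Assumption 2.1 hold on $\mathbb N(x_0,R)$, and let $\alpha>0$. If*

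$$\|F(x_0)\|_\infty\le\frac{c\min\{R,1/L\}}{Z},$$

*then (1) has exactly one solution $x_*$ in this cube. For all positive integers $l_k,m_k$, MN-HSS is well defined and*

$$\|z_j-x_*\|_\infty\le CZ\,\bar q^{\,j}\,\|F(x_0)\|_\infty.$$

*Proof* Consider $\dot x=-F'(x)^{-1}F(x_0)$ with $x(0)=x_0$. By Lemmas 2.1 and 2.2, $\|\dot x\|_\infty\le CZ\|F(x_0)\|_\infty<R/2$ for small $c$. So the solution exists on $[0,1]$, and $F(x(s))=(1-s)F(x_0)$. The point $x_*=x(1)$ solves (1), and it is the only solution by (A2).

Moreover, $\mathbb N(x_*,R/2)\subset\mathbb D$ and

$$x_0-x_*=\Gamma F(x_0),\qquad \Gamma=\int_0^1F'(x(s))^{-1}ds,\qquad |||\Gamma|||\le C.$$

Repeat the preceding induction on $\mathbb N(x_*,R/2)$, applying Lemma 2.1 to $E_j\cdots E_0\Gamma$. □

Next we show that the dependence on the graph is necessary. Fix $\alpha,\mu,\beta,L,R$. Let $r(G)$ be the supremum of all $r\le R$ with the following property: for every system as in Theorem 3.1, every $x_0\in\mathbb N(x_*,r)$ and all $l_k,m_k$, the points $z_j$ remain in $\mathbb N(x_*,R)$ and converge to $x_*$.

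**Theorem 3.3** *If $\alpha\ne\mu$, then $r(G)\le CR/Z_G(2\mu/\beta)$ for every connected graph $G$. In particular, if $\kappa=\beta/\mu>1$ and $\alpha=\sqrt{\mu\beta}$, then*

$$\frac{c\min\{R,1/L\}}{Z_G\big(1/(50\kappa)\big)}\le r(G)\le\frac{CR}{Z_G(2/\kappa)}. \tag{5}$$

*Proof* Let $\sinh b=\mu/\beta$, so that $b\le\mu/\beta$. Choose a vertex $o$ attaining the maximum in $Z_G(2b)$. Let $N_j$ count the vertices at distance $j$ from $o$, and let $\ell$ maximize $N_je^{-3bj}$. Then

$$Z_G(2\mu/\beta)^2\le Z_G(2b)^2\le\frac{N_\ell e^{-3b\ell}}{1-e^{-b}}. \tag{6}$$

If $\ell=0$, the assertion follows from $r(G)\le R$. Assume $\ell\ge1$.

Take a breadth-first spanning tree rooted at $o$. Let $m(v)$ count the vertices of depth $\ell$ in the subtree rooted at $v$. If $v$ has depth less than $\ell$ and $m(v)>0$, put

$$Ve_v=\sum_{w\text{ child of }v}\sqrt{m(w)/m(v)}\;e_w.$$

Otherwise put $Ve_v=0$. The nonzero columns of $V$ are orthonormal, so $\|V\|_2\le1$. Hence $F(x)=Ax$, with $A=\mu I+\frac\beta2(V-V^T)$, satisfies Assumption 2.1.

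The vectors

$$v_j=\sum_{\operatorname{depth}(w)=j}\sqrt{m(w)/N_\ell}\;e_w,\qquad 0\le j\le\ell,$$

are orthonormal. With $v_{-1}=v_{\ell+1}=0$, they satisfy $Vv_j=v_{j+1}$ and $V^Tv_j=v_{j-1}$. On their span, $A$ is tridiagonal with diagonal $\mu$ and off-diagonals $\pm\beta/2$. Its leading minors satisfy $D_{j+1}=\mu D_j+\frac{\beta^2}4D_{j-1}$, whence $D_j\le(\beta e^b/2)^j$. Cramer's rule gives

$$|v_0^TA^{-1}v_\ell|=(\beta/2)^\ell/D_{\ell+1}\ge ce^{-b\ell}.$$

Since $H=\mu I$, we have $\|T^j\|_2=\sigma_0^j$ with $\sigma_0=|\alpha-\mu|/(\alpha+\mu)$, and

$$\sum_{j\ge0}T^j=A^{-1}B=\frac{\alpha+\mu}{2\alpha}\big(I+(\alpha-\mu)A^{-1}\big).$$

Let $M_*=\max_j|v_0^TT^jv_\ell|$. Then

$$ce^{-b\ell}\le\sum_j|v_0^TT^jv_\ell|\le M_*^{2/3}\sum_j\sigma_0^{j/3},$$

so $M_*\ge ce^{-3b\ell/2}$. Now $v_0=e_o$ and $\|v_\ell\|_\infty=N_\ell^{-1/2}$. By (6), some $j$ satisfies $\|T^j\|_\infty\ge cZ_G(2\mu/\beta)$. For $l_k=m_k=1$ the iterates are $z_j=T^jx_0$, which proves the upper bound.

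For $\alpha=\sqrt{\mu\beta}$, the right side of (3) is at least $1/(48\kappa)$. Thus $a=1/(50\kappa)$ is admissible, and Theorem 3.1 gives the lower bound in (5). □

For a fixed bandwidth, or a grid of fixed dimension, $Z_G(a)$ is bounded in $n$ for every $a>0$. On complete binary trees with $\kappa\ge6$, the upper bound in (5) decays like a power of $n$. A bounded number of entries per row is therefore not sufficient.

## 4 Divergence theorem of the Newton-GMRES method

We now replace HSS by GMRES. The solve at $z_j$ starts from zero and stops at the first step for which

$$\|F(z_j)+F'(x_k)d\|_2\le\eta_j\|F(z_j)\|_2. \tag{7}$$

Newton-GMRES performs one solve per Jacobian, so that $z_j=x_j$. Its modified version performs two, as in Algorithm 1.1. The forcing terms may be chosen by any deterministic rule based on the values of $F$ and $F'$ computed so far, provided that

$$\eta\left(\frac{\|F(z_j)\|_2}{\max_{i\le j}\|F(z_i)\|_2}\right)^{\omega}\le\eta_j<1 \tag{8}$$

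for fixed $\eta\in(0,1)$ and $\omega\ge0$. Constant forcing terms correspond to $\omega=0$. Condition (8) also covers Choice 2 of Eisenstat and Walker [16].

A system is *decoupled* if each $F_i$ depends only on the $i$th variable. Such a system satisfies (A1) for the path graph, so Theorem 3.1 gives MN-HSS a radius independent of $n$.

Put $N=n-1$, $\varrho=3+2\sqrt2$ and

$$\zeta_i=\frac32-\frac12\cos\frac{(2i-1)\pi}{2N}\in(1,2),\qquad 1\le i\le N.$$

**Lemma 4.1** (i) *If $Q$ is a real polynomial with $Q(0)=1$ and $\deg Q<K\le N$, then*

$$\sum_{i=1}^NQ(\zeta_i)^2\ge N\varrho^{-2K}.$$

(ii) *Apply GMRES to $J=\operatorname{diag}(\zeta_1,\dots,\zeta_N,\zeta_n)$, where $\zeta_n\ge1$, with initial residual $w\ne0$ and relative tolerance $\eta\in(0,1)$. It stops after $k\le2+\log_\varrho(2/\eta)$ steps, with residual $p(J)w$, where $p(0)=1$ and $\deg p=k$. Each root $\chi$ of $p$ is the mean of $\zeta_1,\dots,\zeta_n$ with the weights*

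$$\zeta_i\,|p_\chi(\zeta_i)|^2w_i^2,\qquad p_\chi(\zeta)=p(\zeta)/(1-\zeta/\chi).$$

*Proof* Let $\mathcal C_j$ be the Chebyshev polynomials, so that $\varrho^j/2\le\mathcal C_j(3)\le\varrho^j$.

(i) Write $Q(\zeta)=\sum_{j<K}a_j\mathcal C_j(3-2\zeta)$. Discrete orthogonality gives $\sum_iQ(\zeta_i)^2\ge\frac N2\sum_ja_j^2$. From $Q(0)=1$ and the Cauchy–Schwarz inequality, $\sum_ja_j^2\ge(\varrho^2-1)\varrho^{-2K}$.

(ii) The bound on $k$ follows by comparison with

$$(1-\zeta/\zeta_n)\,\mathcal C_{k-1}(3-2\zeta)/\mathcal C_{k-1}(3).$$

Minimality of $k$ shows that $\deg p=k$ and that the weights are not all zero. The normal equations say that $\sum_i\zeta_ip(\zeta_i)g(\zeta_i)w_i^2=0$ whenever $\deg g<k$. Taking $g=\overline{p_\chi}$ gives the assertion on $\chi$. □

**Theorem 4.1** *Fix a forcing rule satisfying (8), and let*

$$0<\gamma<\frac1{2(1+\omega)^2}.$$

*There are $\beta$ and $L$, independent of $n$, with the following property. For all large $n$ there exist a decoupled system satisfying Assumption 2.1 on $\mathbb R^n$, with $\mu=1$ and solution $x_*=0$, and a point with $\|x_0\|_\infty\le n^{-\gamma}$, such that the Newton-GMRES iterates satisfy $\|x_k\|_\infty\to\infty$.*

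*The same statement holds for modified Newton-GMRES. It also holds for either method with the right preconditioner $B(x_k)$ and $\alpha=\sqrt{\mu\beta}$.*

*Proof* Let $\Lambda$ be large and $\beta=2\Lambda$. Put $\psi(\lambda)=\lambda$ without preconditioning, and $\psi(\lambda)=(\alpha+1)\lambda/(\alpha+\lambda)$ with it. For a diagonal Jacobian $J$, GMRES acts on a scalar multiple of $\psi(J)$, and the scalar does not affect its residuals.

In both cases $\psi(1)=1$, and $\tau=\psi(\Lambda)\le\Lambda$ tends to infinity with $\Lambda$. Fix $\Lambda$ so that

$$\tau\ge12,\qquad \gamma(1+\omega)^2\,\frac{\ln(\varrho\tau)}{\ln(\tau/6)}<\frac12. \tag{9}$$

Let $\lambda_i=\psi^{-1}(\zeta_i)\in[1,3]$ and $\delta=n^{-\gamma}$. We use

$$F(\xi_1,\dots,\xi_N,u)=(\lambda_1\xi_1,\dots,\lambda_N\xi_N,f(u)),\qquad x_0=\delta(\lambda_1^{-1},\dots,\lambda_N^{-1},1). \tag{10}$$

We prescribe $f(u)=\Lambda u$ at every iterate. The slopes are prescribed in two phases, after which we construct $f$.

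*Phase 1: slope $\Lambda$.* The method behaves as on a linear system, so the residual norms decrease. Suppose that a solve begins after a total of $K<N$ GMRES steps. For large $n$, Lemma 4.1(i) shows that the ratio in (8) is at least $\varrho^{-K-2}$. By Lemma 4.1(ii), the total at the end of this solve is at most $(1+\omega)K+O(1)$.

Let $K_1$ be the least integer with $(\tau/6)^{K_1}\delta\ge2$. End the phase at the first outer iterate whose total is at least $K_1$. An outer step contains at most two solves, so every total $K$ in this phase is at most $(1+\omega)^2K_1+O(1)$. By (9), for large $n$,

$$\Lambda(\varrho\tau)^K\le\sqrt N. \tag{11}$$

Consider a root $\chi$ from a solve ending at total $K$. Let $Q$ be the product of the other $K-1$ linear factors generated so far. All their roots lie in $[1,\tau]$, so $|Q(\tau)|\le\tau^{K-1}$.

In Lemma 4.1(ii), the weight of $\tau$ is therefore at most $\tau^{2K-1}\Lambda^2\delta^2$. By Lemma 4.1(i), the other weights sum to at least $N\varrho^{-2K}\delta^2$. Hence (11) gives

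$$\chi\le2+\frac{\Lambda^2(\varrho\tau)^{2K}}N\le3.$$

Each factor thus multiplies $|u|$ by $|1-\tau/\chi|\ge\tau/6\ge2$. At the end of the phase, $|u|\ge2$.

*Phase 2: slope $1$.* Prescribe $f'(u)=1$ at this outer iterate and at all later ones. All roots now lie in $[1,2]$, so $0\le p(1)\le1/2$. Each solve replaces $u$ by

$$u-(1-p(1))\Lambda u,$$

which multiplies $|u|$ by at least $\Lambda/2-1\ge\Lambda/6\ge2$. Hence $|u|\to\infty$.

*Construction of $f$.* Let $b(s)=s(1-|s|)^2$ for $|s|\le1$, and $b(s)=0$ otherwise. Then $b(0)=0$, $b'(0)=1$, $-1/3\le b'\le1$, and $b'$ is $4$-Lipschitz. Define

$$f(u)=\Lambda u-(\Lambda-1)\sum_{v}b(u-v), \tag{12}$$

where $v$ runs over the points at which slope $1$ was prescribed.

Each such point has $|v|\ge2$, and $|u|$ at least doubles in every solve. So the supports have disjoint interiors, and the only iterate in the interior of a support is its center. Thus $f$ has all the prescribed values and slopes. Moreover, $f(0)=0$, $1\le f'\le2\Lambda$, and (A3) holds with $L=4\Lambda$. □

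For a constant forcing term, the Euclidean residual argument of [1] gives convergence when $\|F(x_0)\|_2$ is below a constant independent of $n$. This holds whenever $\|x_0-x_*\|_\infty\le cn^{-1/2}$. The range $\gamma<1/2$ for $\omega=0$ therefore cannot be extended beyond $1/2$.

## 5 Lower bound for the global Newton-GMRES method

The usual safeguard against divergence is the backtracking of Eisenstat and Walker [17], which is also used in [5]. We consider it with a fixed reduction factor.

**Algorithm 5.1** Newton-GMRES method with backtracking

1. Choose $x_0$ and $\eta,t,\theta\in(0,1)$, and put $t'=t(1-\eta)$.
2. For $k=0,1,\dots$ do:
   - 2.1. Compute $d_k$ by unpreconditioned GMRES with the test (7) and forcing term $\eta$.
   - 2.2. Find the first $s\in\{1,\theta,\theta^2,\dots\}$ with $\|F(x_k+sd_k)\|_2\le(1-t's)\|F(x_k)\|_2$.
   - 2.3. Set $x_{k+1}=x_k+sd_k$.

The next theorem covers, for example, $t=10^{-4}$ together with each of the forcing terms $0.1$, $0.2$ and $0.4$ tested in [5].

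**Theorem 5.1** *Let $0<\eta\le1/2$, $0<t\le\eta^2/3$, $0<\theta<1$ and $0<\gamma<1/4$. There are $\varepsilon,\beta,L>0$, independent of $n$, with the following property. For all large $n$ there exist a decoupled system satisfying Assumption 2.1 on $\mathbb R^n$, with $\mu=1$ and $x_*=0$, and a point with $\|x_0\|_\infty\le n^{-\varepsilon}$, such that:*

(i) *Algorithm 5.1 has $\|F(x_k)\|_2>1$ for all $k\le n^\gamma$.*

(ii) *From the same point, MN-HSS with any fixed $\alpha>0$ and any $l_k,m_k$ reaches $\|F(x_k)\|_2\le tol\le1$ in $O(\ln(n/tol))$ outer steps.*

*Proof* Put $\varepsilon=(1/4-\gamma)/4$ and $k_\eta=2+\log_\varrho(2/\eta)$. Choose $\Lambda\ge12$ such that

$$\frac{k_\eta\ln\varrho}{\ln(\Lambda/6)}\le\frac\varepsilon2. \tag{13}$$

Define

$$c_0=\frac{(1-t)(1-\eta)}\Lambda,\qquad \ell_0=1+\log_3\frac2{\eta c_0},\qquad M=\max\Big\{\frac{16}{c_0^2},\;16\Lambda\ell_0,\;\frac{2\Lambda}{t'}\Big\}.$$

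Use (10) with $\lambda_i=\zeta_i$ and $\delta=n^{-\varepsilon}$, and let $A=\operatorname{diag}(\zeta_1,\dots,\zeta_N,\Lambda)$. In this proof, unmarked norms are Euclidean and $c>0$ is independent of $n$. We write the current residual as $F=(r,f)$ with $r\in\mathbb R^N$.

Again we prescribe $f(u)=\Lambda u$ at every iterate. The final function will also satisfy

$$|f(u)-\Lambda u|\le M\quad\text{for all }u. \tag{14}$$

*Phases 1 and 2.* Since $\varepsilon<1/16$, condition (9) holds with $\varepsilon$ in place of $\gamma$, $\omega=0$ and $\tau=\Lambda$. Run Phase 1 of Theorem 4.1. Its full steps are accepted, because the actual and linear residuals agree.

Then run Phase 2 as long as $|f|\le c_0\|F\|$. The new residual differs from the linear residual by at most $\Lambda|f|$. Its norm is thus at most $(\eta+\Lambda c_0)\|F\|=(1-t')\|F\|$, so these full steps are accepted too.

Each step multiplies $|u|$ by at least $\Lambda/6$, while $|u|\le\|F\|\le\|F(x_0)\|\le\delta n$. Hence, after a total of

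$$j_0\le\ln n/\ln(\Lambda/6) \tag{15}$$

outer steps, Phase 2 ends at a point $\hat x$ with $|f|>c_0\|F\|$. Let $\hat u$ be its last coordinate. All earlier iterates have $|u|\le|\hat u|/2$.

*Phase 3.* We construct $\lceil n^\gamma\rceil$ further steps, maintaining

$$\tfrac34\le u/\hat u\le1,\qquad \|r\|\ge n^{1/2-2\varepsilon}. \tag{16}$$

These bounds hold at $\hat x$ by Lemma 4.1, (13) and (15). The first one implies

$$|f|\ge\tfrac12c_0\|F(\hat x)\|\ge\tfrac12c_0\|F\|. \tag{17}$$

At each point we distinguish two cases.

*Case A: with slope $f'(u)=M$, GMRES would take at least two steps.* Prescribe this slope. Comparison with the polynomial $1-\zeta/M$ shows that $\|r\|>\eta\|F\|$. Comparison with $(1-\zeta/M)(1-2\zeta/3)$ shows that the final linear residual has norm at most $\|r\|/3$.

The normal equation with $g=1$, together with (17), gives

$$|p(M)|\le\frac{2\|F\|^2}{Mf^2}\le\frac12.$$

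So the full step decreases $|u|$ by a fraction between $\Lambda/(2M)$ and $3\Lambda/(2M)$. The squared norm of the new residual is at most

$$\|r\|^2/9+f^2\le(1-8\eta^2/9)\|F\|^2.$$

Since $t'\le\eta^2/3$, the full step is accepted.

*Case B: with slope $M$, one GMRES step would suffice.* For a slope $m\in[\Lambda,M]$, the first GMRES polynomial is $1-\zeta/\chi(m)$, where

$$\chi(m)=\frac{\sum_i\zeta_i^2r_i^2+m^2f^2}{\sum_i\zeta_ir_i^2+mf^2}.$$

This function is continuous and $\chi(\Lambda)\le\Lambda$. By (17), $\chi(M)\ge M/2$.

One step suffices for every such $m$. Indeed, the polynomial $1-M\zeta/(m\chi(M))$ has at $m$ the value that $1-\zeta/\chi(M)$ has at $M$, and it has no larger modulus on $[1,2]$. The direction is therefore $d=-F/\chi(m)$. Also $(1-4/M)\|r\|\le\eta\|F\|$, so $f^2\ge\frac59\|F\|^2$.

Put $\varphi(h)=\|(I-hA)F\|/\|F\|$. Since $F^TAF\ge\frac59\Lambda\|F\|^2$,

$$1-\Lambda h\le\varphi(h)\le1-\tfrac12\Lambda h,\qquad 0\le h\le\frac1{9\Lambda}. \tag{18}$$

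On $[0,1/\Lambda]$ we have $0<\varphi\le1$, and Lagrange's identity gives

$$\varphi''=\frac{\|F\|^2\|AF\|^2-(F^TAF)^2}{\|F\|^4\varphi^3}\ge\frac{(\Lambda-2)^2\|r\|^2f^2}{\|F\|^4}\ge\frac{\|r\|^2}{\|F\|^2}. \tag{19}$$

Let $s_*$ be the power of $\theta$ in $(\theta n^{-\gamma-\varepsilon},n^{-\gamma-\varepsilon}]$, and put $s_0=s_*/\sqrt\theta$. For large $n$, (18) provides $h_0\in[t's_0/\Lambda,\,2t's_0/\Lambda]$ with $\varphi(h_0)=1-t's_0$. Then

$$\chi:=s_0/h_0\in[\Lambda/(2t'),\,\Lambda/t']\subset[\Lambda,M/2].$$

Prescribe a slope $m\in[\Lambda,M]$ for which $\chi(m)=\chi$.

The function $\Phi(s)=\varphi(s/\chi)-1+t's$ is strictly convex on $[0,1]$ and vanishes at $0$ and $s_0$. For $s_*/\theta\le s\le1$, the bounds (16), (19) and $\|F\|\le\sqrt n$ give

$$\|F\|\,\Phi(s)\ge\frac{\|r\|^2}{2M^2\|F\|}\,s(s-s_0)\ge cn^{1/2-6\varepsilon-2\gamma}=cn^{2\varepsilon}>M$$

for large $n$. By (14), every trial step longer than $s_*$ is rejected. The step $s_*$ is accepted, because $\Phi(s_*)<0$ and $f(u)=\Lambda u$ at the new iterate.

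This step decreases $|u|$ by the fraction $\Lambda s_*/\chi\in[t's_*,s_*]$. It multiplies each $r_i$ by a number in $[1-s_*,1]$.

*Verification of (16).* Case A divides $\|r\|$ by at least $3$, and Case B does not increase it. By (17), Case A requires $\|r\|>\frac12\eta c_0\|F(\hat x)\|$. So it occurs at most $\ell_0$ times. Throughout Phase 3, for large $n$,

$$\frac u{\hat u}\ge1-\frac{3\Lambda\ell_0}{2M}-\lceil n^\gamma\rceil s_*\ge\frac34.$$

In each component of $r$, the factors from Case B have product at least $1/2$. All the other steps together apply a polynomial of degree at most $k_\eta(j_0+\ell_0)$, with value $1$ at zero. Lemma 4.1(i), (13) and (15) now give

$$\|r\|\ge\tfrac12\delta\sqrt N\,\varrho^{-k_\eta(j_0+\ell_0)-1}\ge cn^{1/2-3\varepsilon/2}\ge n^{1/2-2\varepsilon}.$$

Thus (16) persists by induction.

*Construction of $f$.* Fix a compactly supported function $\tilde b$ with Lipschitz derivative such that

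$$\tilde b(0)=0,\qquad \tilde b'(0)=1,\qquad |\tilde b|\le1,\qquad -1/M\le\tilde b'\le1.$$

Start from (12), with the points of Phase 2. For each point $v$ of Phase 3 with prescribed slope $m$, add $(m-\Lambda)\tilde b(u-v)$.

We have $|\hat u|\ge cn^{1/2-2\varepsilon}$. The last coordinates in Phase 3 move monotonically, with gaps at least $c|\hat u|n^{-\gamma-\varepsilon}\to\infty$. They stay at distance at least $|\hat u|/4$ from those of the earlier phases. For large $n$, the supports therefore have disjoint interiors and all prescribed data are attained.

Consequently $1\le f'\le M$, (14) holds, and $f'$ has a Lipschitz constant independent of $n$. Take $\beta=M$. Since the residual norms decrease, (16) proves (i).

Finally, $F(x)=Ax$ on the unit cube. There every HSS step multiplies each component of the error by a number of modulus at most $\sigma$. The MN-HSS iterates stay in this cube and satisfy $\|F(x_k)\|_2\le\sigma^{2k}\sqrt n$, which proves (ii). □

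## 6 Example

Consider the BROYDN3D problem from [5],

$$F_i(\xi)=(3-2\xi_i)\xi_i-\xi_{i-1}-2\xi_{i+1}+1,\qquad \xi_0=\xi_{n+1}=0.$$

At the standard initial guess $x_0=(-1,\dots,-1)^T$ we have $\|F(x_0)\|_2=\sqrt{n+11}$ and $\|F'(x_0)^{-1}\|_2\ge1/10$. The Euclidean Lipschitz constant of $F'$ is $4$. The criterion of [5, Lemma 4.2] therefore requires at least $\sqrt{n+11}/25\le1/4$, which fails for every $n\ge29$.

On the box $[-3/4,-1/4]^n$ we have $F_i\le-1/8$ when $\xi_i=-3/4$, and $F_i\ge1/8$ when $\xi_i=-1/4$. By the Poincaré–Miranda theorem, the box contains a solution $x_*$. Gershgorin's theorem shows that Assumption 2.1 holds on $\mathbb N(x_*,1/8)$ with

$$\mu=1/2,\qquad\beta=19/2,\qquad L=4.$$

The graph is a path, so $Z_G(a)^2\le\coth a$. For each $\alpha>0$, Theorem 3.1 now gives a cube of convergence and a convergence rate that are both independent of $n$. This agrees with the constant iteration counts in [5, Table 13]. Our constants are not sharp enough to certify the particular guess $(-1,\dots,-1)^T$.

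## 7 Conclusions

Under uniform positivity, boundedness and Lipschitz conditions, the componentwise accuracy that MN-HSS needs from its initial guess is governed by the growth of the sparsity graph. For bands and grids it does not depend on the number of unknowns. Newton-GMRES with the Euclidean test (7) and forcing terms satisfying (8) lacks this property even for decoupled equations. Accelerating HSS by GMRES can also destroy it.

The negative results are worst-case statements in exact arithmetic. The systems depend on $n$ and on the parameters of the method, and their Jacobian bounds are large, although independent of $n$. We have not determined whether the exponent $1/4$ in Theorem 5.1 is optimal.
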